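# Necessary and sufficient conditions for the consistency of the Gaussian kernel density estimator with critical bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical bandwidth is the smallest bandwidth for which a Gaussian kernel density estimator has at most $k$ modes. We determine all the densities $f$ on the real line for which the resulting estimator is consistent. It converges in $L_1$ in probability if and only if $f$ has at most $k$ modes and each tail of $X\sim f$ is negligible with respect to the same tail of $X+hZ$, for every $h>0$, where $Z$ is an independent standard normal variable. It converges almost surely if and only if $f$ has at most $k$ modes and these tail ratios are integrable. Uniform convergence requires in addition only the continuity of $f$. Rates are then studied for densities with at most $k$ modes. If the support is bounded, the critical bandwidth multiplied by $\sqrt{\log n}$ tends in probability to half the length of the longest flat part of $f$ at a positive level. If it is unbounded, the $L_1$ error is never $O_P((\log n)^{-2-\varepsilon})$.

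**Keywords:** Critical bandwidth, Kernel density estimator, Mode, Strong consistency, Tail condition

## 1. Introduction

Kernel estimators go back to Rosenblatt (1956) and Parzen (1962). Let $X,X_1,X_2,\dots$ be independent real random variables with density $f$, let $K$ be the standard normal density, and put $K_h=h^{-1}K(\cdot/h)$. We consider

$$\hat f_{n,h}(t)=\frac1n\sum_{i=1}^nK_h(t-X_i).$$

An upper bound $k$ on the number of modes of $f$ can be used to select $h$. Writing $N(g)$ for the number of modes of a density $g$, set

$$h_{crit,k}=\inf\{h>0:N(\hat f_{n,h})\le k\},\qquad \hat f_{crit}=\hat f_{n,h_{crit,k}}.$$

For $n>k$, this bandwidth is almost surely positive and finite. Silverman (1981) proved that $h\mapsto N(\hat f_{n,h})$ is nonincreasing and right continuous, so that

$$h_{crit,k}\le h\iff N(\hat f_{n,h})\le k.\tag{1}$$

For smooth densities with bounded support and nondegenerate critical points, Mammen et al. (1992) obtained the order $n^{-1/5}$ of the critical bandwidth. Coudret et al. (2012) deduced from their work that $\hat f_{crit}$ is consistent in probability (Theorem A below). Cheng and Hall (1999) treated densities with a shoulder, and Hall et al. (2004) treated compactly supported kernels. For unbounded supports, Hall and York (2001) pointed out that the critical bandwidth is generally governed by the extreme observations, and Geshkovski et al. (2024) estimated the expected number of modes for Gaussian data. Consistency under modality constraints is also the subject of Futschik and Isogai (2006). We could not consult that article, and we claim no priority for conclusions about particular regular tails, such as the Gaussian or Student ones. We know of no earlier necessary and sufficient condition for the consistency of $\hat f_{crit}$.

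We give such conditions, in probability and almost surely, with no prior assumption on $f$. The closest result of this form concerns likelihood cross-validation. Under regularity conditions, Broniatowski et al. (1989) showed that this method is strongly consistent if and only if the sample extremes are strongly stable. Stability of the extremes turns out not to be necessary for $\hat f_{crit}$, because the Gaussian kernels centered in the bulk of the sample can hide an isolated observation.

Section 2 contains the conditions, the consistency theorem and the rates. Section 3 applies them to mixtures and to other examples, and Section 4 concludes. All proofs are in Appendix A.

## 2. Estimating a density with at most $k$ modes

### 2.1. Assumptions on the density $f$ of $X$

For an arbitrary density $g$, let $N(g)$ be the smallest $m$ for which there are real numbers $t_1\le\dots\le t_{2m-1}$ with the following property. With $t_0=-\infty$ and $t_{2m}=+\infty$, some version of $g$ is nondecreasing on $]t_{i-1},t_i[$ for odd $i$ and nonincreasing on it for even $i$. If there is no such $m$, put $N(g)=\infty$. This definition allows jumps, flat parts, gaps in the support and infinite peaks. For $\hat f_{n,h}$, it gives the number of local maxima.

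Let $Z$ be a standard normal variable independent of $X$, and define

$$\rho_h(x)=\frac{\mathbb P(X>x)}{\mathbb P(X+hZ>x)}+\frac{\mathbb P(X<-x)}{\mathbb P(X+hZ<-x)}.$$

Our two tail conditions are:

$(\mathcal T1)$ for every $h>0$, $\ \lim_{x\to+\infty}\rho_h(x)=0$;

$(\mathcal T2)$ for every $h>0$, $\ \int_0^\infty\rho_h(x)\,dx<\infty$.

**Remark 1.** Both conditions hold when the support is bounded. Lemma 1 in Appendix A.2 rewrites them in terms of $\log\mathbb P(X>x)$ and $\log\mathbb P(X<-x)$, a form which is easier to check.

### 2.2. Modes of $\hat f_{n,h}$ for a fixed bandwidth

By (1), $h_{crit,k}$ tends to $0$ when each fixed $h$ eventually produces at most $k$ modes. We first count the modes in a bounded region.

**Proposition 1.** *Let $N(f)<\infty$ and $h>0$. Almost surely, for every compact interval $I$, the function $\hat f_{n,h}$ has at most $N(f)$ modes in $I$ for all large $n$.*

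The proof is in Appendix A.1. The next two propositions show that $(\mathcal T1)$ and $(\mathcal T2)$ decide what happens in the tails.

**Proposition 2.** *Let $h>0$, and let $M_n$ be the largest absolute value of a mode of $\hat f_{n,h}$. Under $(\mathcal T1)$, the sequence $(M_n)$ is bounded in probability. Under $(\mathcal T2)$, it is almost surely bounded.*

**Proposition 3.** *Let $N(f)<\infty$ and $k\ge1$.*

*(i) If $(\mathcal T1)$ fails, there is $h>0$ such that $\limsup_n\mathbb P(N(\hat f_{n,h})>k)>0$.*

*(ii) If $(\mathcal T1)$ holds and $(\mathcal T2)$ fails, there is $h>0$ such that $\mathbb P(N(\hat f_{n,h})>k\text{ infinitely often})>0$.*

The proofs are in Appendices A.3 and A.4.

### 2.3. Consistency of $\hat f_{crit}$

The result that we improve is the following.

**Theorem A** (Coudret et al. (2012), Theorem 1). *Let $f$ be uniformly continuous, and positive exactly on a bounded open interval. Suppose that $f$ is $\mathcal C^2$ on this interval, has nonzero limiting slopes at its ends, and has $2N(f)-1$ critical points in it, all nondegenerate. If $k\ge N(f)$, then $\|\hat f_{crit}-f\|_1$ and $\|\hat f_{crit}-f\|_\infty$ tend to $0$ in probability.*

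**Theorem 1.** *Let $f$ be any density on $\mathbb R$, and let $k\ge1$.*

*(i) The following statements are equivalent:*

- *(a) $\|\hat f_{crit}-f\|_1\to0$ in probability;*
- *(b) $h_{crit,k}\to0$ in probability;*
- *(c) $N(f)\le k$ and $(\mathcal T1)$ holds.*

*(ii) The following statements are equivalent:*

- *(a) $\|\hat f_{crit}-f\|_1\to0$ almost surely;*
- *(b) $h_{crit,k}\to0$ almost surely;*
- *(c) $N(f)\le k$ and $(\mathcal T2)$ holds.*

*(iii) We have $\sup_t|\hat f_{crit}(t)-f(t)|\to0$ in probability (respectively, almost surely) if and only if $f$ is continuous and the statements in (i) (respectively, in (ii)) hold.*

The proof is in Appendix A.5.

**Remark 2.** In particular, the conclusions of Theorem A hold almost surely for every continuous density with bounded support and $N(f)\le k$. The $L_1$ conclusion does not even need continuity. Since the tail conditions do not involve $k$, allowing more modes than $f$ has never restores consistency.

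### 2.4. Rates of convergence

The assumptions of Theorem A are not needed for consistency, but the rate can become logarithmic without them. Let $\ell$ be the supremum of the lengths of the intervals on which $f$ is almost everywhere equal to a positive constant, with $\ell=0$ if there is no such interval.

**Theorem 2.** *Let $N(f)\le k$.*

*(i) If $f$ has bounded support, then $\sqrt{\log n}\;h_{crit,k}\to\ell/2$ in probability, and $\limsup_n\sqrt{\log n}\;h_{crit,k}=\ell/2$ almost surely.*

*(ii) Suppose in addition that $f$ is bounded, and let $V$ be the total variation on $\mathbb R$ of its right continuous version. Then, almost surely,*

$$\limsup_n\sqrt{\log n}\;\|\hat f_{crit}-f\|_1\le\frac{\ell V}{\sqrt{2\pi}}.$$

*If $f$ is a step function with finitely many steps, $\sqrt{\log n}\,\|\hat f_{crit}-f\|_1$ tends in probability to this bound.*

*(iii) If $f$ has unbounded support, then for every $\varepsilon>0$ the sequence $(\log n)^{2+\varepsilon}\|\hat f_{crit}-f\|_1$ is not bounded in probability.*

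The proof is in Appendix A.6.

**Remark 3.** For the uniform density on $[0,1]$ and any $k$, the $L_1$ error is equivalent in probability to $\sqrt{2/(\pi\log n)}$. When $\ell=0$, part (i) gives only $h_{crit,k}=o(1/\sqrt{\log n})$. Under the assumptions of Theorem A, the order $n^{-1/5}$ of Mammen et al. (1992) is of course more precise.

## 3. Mixture densities and other examples

**Corollary 1.** *Let $N(f)\le k$, and consider consistency in $L_1$.*

*(i) The estimator $\hat f_{crit}$ is strongly consistent if $f$ is a finite mixture of Gaussian densities, or if $x^{-2}\log\mathbb P(|X|>x)\to-\infty$.*

*(ii) It is not consistent in probability if $\mathbb Ee^{\lambda|X|}=\infty$ for some $\lambda>0$.*

*(iii) Suppose that $\mathbb P(X>x)=\mathbb P(X<-x)=\exp(-x(\log x)^\gamma)$ for large $x$. Then it is consistent in probability if and only if $\gamma>0$, and strongly consistent if and only if $\gamma>1/2$.*

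The proof is in Appendix A.7.

Part (i) covers the asymmetric claw density, which Coudret et al. (2012) used in simulations although Theorem A does not apply to it. Part (ii) rules out the Laplace mixtures that they mention in their Section 4.

These examples also separate our conditions from the stability of the sample maximum. Let $S(x)=\mathbb P(X>x)$ be positive for all $x$. The suitably centered maximum tends to $0$ in probability if and only if $S(x+\varepsilon)/S(x)\to0$ for every $\varepsilon>0$ (Gnedenko (1943)). The unimodal density proportional to $\exp(-\lfloor|x|\rfloor^3)$ violates this condition, because $S(j+\frac12)/S(j)\to\frac12$ along the integers. Yet $\hat f_{crit}$ is strongly consistent for it, by part (i).

## 4. Concluding remarks

Two properties of $f$ determine the $L_1$ consistency of $\hat f_{crit}$: its number of modes, and the effect of a small Gaussian perturbation on its tails. Bounded support is not needed for consistency, but Theorem 2 shows that it is necessary for any polynomial rate. Even with bounded support, a flat part at a positive level makes the bandwidth decrease only like $1/\sqrt{\log n}$. All these results concern the Gaussian kernel on the line, and the proofs use its form in an essential way.

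## Appendix A. Proofs

Let $F$ be the distribution function of $X$ and $F_n$ its empirical version. Put $\Delta_n=\sup|F_n-F|$ and $f_h=f*K_h$. The inequality $\mathbb P(\Delta_n>\varepsilon)\le2e^{-2n\varepsilon^2}$ (Massart (1990)) gives $\Delta_n=O(\sqrt{\log n/n})$ almost surely. For a function $\psi$ of total variation $\mathrm{TV}(\psi)$, integration by parts gives

$$\Big|\int\psi\,d(F_n-F)\Big|\le\Delta_n\mathrm{TV}(\psi),\qquad\text{so that}\qquad\|\hat f_{n,h}-f_h\|_\infty\le\frac{\|K'\|_1\Delta_n}{h}.\tag{2}$$

### A.1. Proof of Proposition 1

We adapt Laguerre's proof of the rule of signs, which underlies the variation diminishing property of $K$ (see Karlin (1968)), so that it tolerates sampling error.

Let $m=N(f)$, and take $t_1,\dots,t_{2m-1}$ as in Section 2.1. Let $\Sigma$ be the set of points having no neighborhood on which $f$ is almost everywhere constant. It is closed and nonempty.

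We may assume that no $t_i$ is an isolated point of $\Sigma$. Indeed, suppose that $t$ is such a point and that $t_{i-1}<t_i=\dots=t_j=t<t_{j+1}$. Then $f$ jumps at $t$ and is locally constant on each side. If the jump has the direction required on $]t_{i-1},t_i[$, move $t_i,\dots,t_j$ slightly to the right. Otherwise, move $t_i$ slightly to the left and $t_{i+1},\dots,t_j$ slightly to the right.

Put $p(y)=\prod_{i=1}^{2m-1}(t_i-y)$. On $]t_{i-1},t_i[$, both $p$ and the Stieltjes measure $df$ have the sign $(-1)^{i-1}$. Hence $\nu=p\,df$, defined on the union of these open intervals, is a nonnegative measure. Its support is the closure of $\Sigma\setminus\{t_1,\dots,t_{2m-1}\}$, which is $\Sigma$. Define

$$\psi_{x,h}(y)=-\frac{\partial}{\partial y}\big[p(y)K_h(x-y)\big].$$

As $f$ is integrable and piecewise monotone, $|y-t_i|f(y)\to0$ when $y\to t_i$, and $f$ tends to $0$ at infinity. Integration by parts on each interval therefore leaves no boundary term, and

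$$\Lambda_h(x):=\int\psi_{x,h}\,dF=\int K_h(x-y)\,\nu(dy)>0.\tag{3}$$

Consider the operators

$$D_iu(x)=(t_i-x)u(x)-h^2u'(x)=-h^2e^{-(x-t_i)^2/2h^2}\big(e^{(x-t_i)^2/2h^2}u(x)\big)',$$

and let $L=D_1\cdots D_{2m-1}$. Since $D_iK_h(\cdot-y)=(t_i-y)K_h(\cdot-y)$, we have $LK_h(\cdot-y)=p(y)K_h(\cdot-y)$. Differentiating in $y$ and averaging over the sample gives

$$L\hat f'_{n,h}(x)=\int\psi_{x,h}\,dF_n.\tag{4}$$

By Rolle's theorem, if $u$ has $2m$ distinct zeros in an interval $I$, then $Lu$ vanishes somewhere in $I$. Thus

$$L\hat f'_{n,h}>0\text{ on }I\quad\Longrightarrow\quad\hat f_{n,h}\text{ has at most }m\text{ modes in }I.\tag{5}$$

On a compact interval $I$, the continuous function $\Lambda_h$ has a positive minimum, and $\mathrm{TV}(\psi_{x,h})$ is bounded. By (2), (3) and (4), $L\hat f'_{n,h}>0$ on $I$ as soon as $\Delta_n$ is small enough. ∎

### A.2. Two lemmas on the tails

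By symmetry, we treat only the right tail here and in A.3 and A.4. Let $\rho_h^+$ be the first term of $\rho_h$, and let $S=1-F$. If $S$ vanishes at some point, then $\rho_h^+$ vanishes to the right of that point and $\hat f_{n,h}$ has no mode there. We therefore assume $S>0$.

The function $R=-\log S$ is nonnegative, continuous and nondecreasing, and tends to $+\infty$. For $a>0$, put

$$R_a(x)=\min_{y\ge0}\{R(x-y)+ay^2\},\qquad G_a(x)=R(x)-R_a(x)\ge0.$$

Thus $R_a$ is the Moreau envelope of $R$. It is continuous and nondecreasing, and tends to $+\infty$. For every real $y$,

$$S(x-y)\le e^{-R_a(x)+ay^2}=S(x)e^{G_a(x)+ay^2},\tag{6}$$

with equality at a minimizer $y\geq 0$.

**Lemma 1.** *We have $\rho_h^+(x)\to0$ for every $h>0$ if and only if $G_a(x)\to\infty$ for every $a>0$. We have $\int_0^\infty\rho_h^+<\infty$ for every $h>0$ if and only if $\int_0^\infty e^{-G_a}<\infty$ for every $a>0$.*

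*Proof.* By (6) with $a=1/(4h^2)$,

$$\mathbb P(X+hZ>x)=\mathbb ES(x-hZ)\le\sqrt2\,S(x)e^{G_a(x)}.$$

On the other hand, $c=\inf_{z\ge0}e^{z^2}\mathbb P(Z>z)$ is positive, and $\mathbb P(X+hZ>x)\ge cS(x-y)e^{-y^2/h^2}$ for all $y\ge0$. Optimizing in $y$, we obtain

$$2^{-1/2}e^{-G_{1/(4h^2)}(x)}\le\rho_h^+(x)\le c^{-1}e^{-G_{1/h^2}(x)}.\qquad∎$$

**Lemma 2.** *(i) If $G_a(x)\to\infty$ for every $a>0$, then $R_b(x+1)-R_b(x)\to\infty$ for every $b>0$.*

*(ii) Suppose that $\int_0^\infty e^{-G_a}=\infty$. Let $r\geq1$ be an integer and $b=2ra$. Then there is a sequence $(x_j)$ such that $x_{j+1}\ge x_j+1$ and $\sum_je^{-rG_b(x_j)}=\infty$.*

*Proof.* (i) Fix $A\ge1$, and let $y$ be a minimizer for $R_b(x+1)$. If $y\ge A$, then

$$R_b(x)\le R(x+1-y)+b(y-1)^2\le R_b(x+1)-bA.$$

If $y<A$, then $R_b(x+1)\ge R(x-A)$. Moreover $R_b(x)\le R_{2b}(x-A)+2bA^2$, because $(u+A)^2\le2u^2+2A^2$. In both cases,

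$$R_b(x+1)-R_b(x)\ge\min\{bA,\ G_{2b}(x-A)-2bA^2\}.$$

Let $x\to\infty$ and then $A\to\infty$.

(ii) Given $x$, put $u_0=x$ and $u_{i+1}=u_i-y_i$ for $0\le i<r$, where $y_i$ is a minimizer for $R_b(u_i)$. With $Y=\sum_iy_i$, the Cauchy–Schwarz inequality gives

$$R(x)-R(x-Y)=\sum_{i<r}G_b(u_i)+b\sum_{i<r}y_i^2\ge r\min_{i<r}G_b(u_i)+2aY^2.$$

Hence $G_a(x)\ge rG_b(u)+a(x-u)^2$ for some $u\in\{u_0,\dots,u_{r-1}\}$. Let $\pi_j\le1$ be the maximum of $e^{-rG_b}$ on $[j,j+1]$. Then

$$e^{-G_a(x)}\le\sum_{j\in\mathbb Z}\pi_j\,e^{-a\,\mathrm{dist}(x,[j,j+1])^2}.$$

Integrate over $x\ge0$. The terms with $j<0$ contribute a finite amount, and the others contribute at most $(1+\sqrt{\pi/a})\sum_{j\ge0}\pi_j$. This series therefore diverges, and so does its restriction to the even or to the odd indices. Take for $(x_j)$ points where the corresponding maxima are attained. ∎

### A.3. Proof of Proposition 2

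Put $a=1/h^2$ and $S_n=1-F_n$. Fix $x$, let $y=y(x)$ be a minimizer for $R_a(x)$, and let $t\in[x+1,x+3]$. We have

$$\sqrt{2\pi}\,h^3\hat f'_{n,h}(t)=\frac1n\sum_{i=1}^n(X_i-t)e^{-(X_i-t)^2/2h^2}.$$

A term with $X_i>x$ is at most $h$. A term with $x-y<X_i\le x$ is at most $-e^{-(y+3)^2/2h^2}\le-e^{-9a-ay^2}$. The remaining terms are negative. Hence

$$\sqrt{2\pi}\,h^3\hat f'_{n,h}(t)\le(h+1)S_n(x)-e^{-9a-ay^2}S_n(x-y).$$

Also $\hat f'_{n,h}(t)<0$ if $S_n(x)=0$. Put $\kappa=e^{-9a}/(h+1)$. By the case of equality in (6), if $\hat f_{n,h}$ has a mode in $[x+1,x+3]$, then

$$S_n(x)>0\qquad\text{and}\qquad\frac{S_n(x)}{S_n(x-y)}\ge\kappa\,e^{G_a(x)}\frac{S(x)}{S(x-y)}.\tag{7}$$

*Assume $(\mathcal T1)$.* We use classical bounds on the ratio $S_n/S$ (see Wellner (1978)), whose short proof is as follows. Let $U_{(1)}\le\dots\le U_{(n)}$ be the ordered values of the uniform variables $S(X_i)$, and put $U_{(n+1)}=1$. If $nS_n(u)=i\ge1$, then $U_{(i)}\le S(u)\le U_{(i+1)}$. The vector $(U_{(i)})$ has the law of $(\Gamma_i/\Gamma_{n+1})$, where the $\Gamma_i$ are the partial sums of independent standard exponential variables. By the law of large numbers, $\Gamma_i/i$ is almost surely bounded away from $0$ and $\infty$. So for each $\eta>0$ there is $\lambda$ such that, for every $n$, with probability at least $1-\eta$,

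$$\lambda^{-1}\le S_n(u)/S(u)\le\lambda\quad\text{for all }u\text{ such that }S_n(u)>0.$$

On this event, (7) implies $\kappa e^{G_a(x)}\le\lambda^2$. By Lemma 1, this is impossible for $x$ larger than a constant which does not depend on $n$.

*Assume $(\mathcal T2)$.* The observations exceeding $x-y$, taken in order of appearance, form an infinite independent and identically distributed sequence. Each of them exceeds $x$ with probability $S(x)/S(x-y)$. The running proportion of those which do is a nonnegative reverse martingale. Doob's maximal inequality then gives

$$\mathbb P\big((7)\text{ holds for some }n\big)\le\kappa^{-1}e^{-G_a(x)}.$$

Choose $x_j\in[j,j+1]$ such that $e^{-G_a(x_j)}\le\int_j^{j+1}e^{-G_a}$. By Lemma 1 and the Borel–Cantelli lemma, almost surely, for all large $j$, none of the functions $\hat f_{n,h}$, $n\ge1$, has a mode in $[x_j+1,x_j+3]$. This interval contains $[j+2,j+3]$, which ends the proof. ∎

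### A.4. Proof of Proposition 3

Since $N(f)<\infty$, we may take $f$ nonincreasing on some interval $]x_*,\infty[$. Put $r=k+1$.

**Lemma 3.** *There are positive constants $\sigma,c_1,c_2$, depending only on $k$, with the following property. Let $h>0$, $a=1/(8h^2)$ and $x>x_*+r\sigma h$, and suppose that $q:=\lfloor c_1e^{R_a(x)}\rfloor\ge r$. Then there are an event $A$ depending on $X_1,\dots,X_q$ and an event $B$ depending on $X_{q+1},\dots,X_{2q}$ such that*

$$\mathbb P(A)\ge\tfrac12,\qquad\mathbb P(B)\ge c_2e^{-rG_a(x)},\qquad N(\hat f_{2q,h})>k\ \text{ on }A\cap B.$$

*Proof.* Choose $\sigma$ such that $re^{-\sigma^2/8}\le1/2$, and let $c_1=e^{-r^2\sigma^2/4}/16$. Put $z=x-r\sigma h$ and $w(u)=\exp(-(z-u)_+^2/2h^2)$. By (6) and the inequality $a(y+r\sigma h)^2\le y^2/(4h^2)+r^2\sigma^2/4$,

$$\mathbb Ew(X)=\int_0^\infty S(z-y)\,\frac y{h^2}e^{-y^2/2h^2}dy\le2e^{r^2\sigma^2/4}e^{-R_a(x)}\le\frac1{8q}.$$

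By Markov's inequality, a sum of at most $q$ of the $w(X_i)$ is smaller than $1/4$ with probability at least $1/2$.

Let $A=\{\sum_{i\le q}w(X_i)<1/4\}$. For a set $J\subset\{q+1,\dots,2q\}$ of size $r$, let $B_J$ be the event on which both of the following hold:

- the $X_i$, $i\in J$, are at least $z$ and at mutual distances at least $\sigma h$;
- the sum of $w(X_i)$ over the other indices of $\{q+1,\dots,2q\}$ is smaller than $1/4$.

These events are disjoint, because $w=1$ on $[z,\infty[$. Let $B$ be their union.

The map $(s_i)\mapsto(s_i-(r-i)\sigma h)$ preserves Lebesgue measure. It sends $\{x<s_1<\dots<s_r\}$ into the set of increasing vectors which satisfy the first requirement. As $f$ is nonincreasing, this requirement has probability at least

$$r!\int_{x<s_1<\dots<s_r}\prod_{i=1}^rf\big(s_i-(r-i)\sigma h\big)\,ds\ge S(x)^r.$$

Since $q\ge c_1e^{R_a(x)}/2$, it follows that

$$\mathbb P(B)\ge\frac12\binom qrS(x)^r\ge\frac12\Big(\frac{qS(x)}r\Big)^r\ge\frac12\Big(\frac{c_1}{2r}\Big)^re^{-rG_a(x)}.$$

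Finally, consider $W(t)=\sum_{i\le2q}e^{-(t-X_i)^2/2h^2}$, which is proportional to $\hat f_{2q,h}(t)$. On $A\cap B_J$, we have $W\ge1$ at each of the $r$ points $X_i$, $i\in J$. For $t\ge z$, we have $e^{-(t-u)^2/2h^2}\le w(u)$ for all $u$. At the midpoint of two consecutive points among these $r$, we thus have $W<re^{-\sigma^2/8}+1/2\le1$. So $W$ has at least $r$ local maxima. ∎

*Proof of (i).* By Lemma 1, we may assume that $G_a(x_j)$ is bounded for some $a$ and some sequence $x_j\to\infty$. Apply Lemma 3 at $x_j$ with $h=(8a)^{-1/2}$. The sample sizes $2q_j$ tend to infinity. Since $A$ and $B$ are independent, $\mathbb P(N(\hat f_{2q_j,h})>k)$ stays bounded away from $0$.

*Proof of (ii).* By Lemma 1, we may assume that $\int_0^\infty e^{-G_a}=\infty$ for some $a$. Take $b$ and $(x_j)$ from Lemma 2(ii). For large $j$, Lemma 3, applied at $x_j$ with $h=(8b)^{-1/2}$, provides $q_j$, $A_j$ and $B_j$, and $\sum_j\mathbb P(B_j)=\infty$.

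By Lemma 2(i), $q_{j+1}\ge2q_j$ for large $j$. For these $j$, the events $B_j$ are independent, and $A_j$ is independent of $(B_l)_{l\ge j}$. We decompose according to the last $B_j$ that occurs, as in the Feller–Chung lemma. For large $j_0$,

$$\mathbb P\Big(\bigcup_{j=j_0}^{j_1}A_j\cap B_j\Big)\ge\sum_{j=j_0}^{j_1}\mathbb P(A_j)\,\mathbb P\Big(B_j\setminus\bigcup_{l=j+1}^{j_1}B_l\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{j=j_0}^{j_1}B_j\Big).$$

The right-hand side tends to $1/2$ as $j_1\to\infty$. So $A_j\cap B_j$ occurs infinitely often with probability at least $1/2$. ∎

### A.5. Proof of Theorem 1

**Lemma 4.** *Let $g_n$ be densities with $N(g_n)\le k$, whose distribution functions converge pointwise to $F$. Then $N(f)\le k$ and $\|g_n-f\|_1\to0$.*

*Proof.* From any subsequence, extract a further one along which the $2k-1$ turning points of $g_n$ converge to limits $t_i\in[-\infty,\infty]$. On each compact subinterval of $]t_{i-1},t_i[$, the distribution functions are eventually convex if $i$ is odd, and concave if $i$ is even. The same is then true of $F$, and the derivatives converge wherever $F$ is differentiable. Thus $g_n\to f$ almost everywhere along this subsequence, and Scheffé's lemma gives $L_1$ convergence.

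Moreover, $f$ has the required monotonicity on each $]t_{i-1},t_i[$. If it has the wrong direction on an unbounded interval, integrability forces it to vanish there. Infinite limits $t_i$ can therefore be replaced by finite points, and $N(f)\le k$. ∎

**Lemma 5.** *If $f$ is bounded and $N(f)<\infty$, then almost surely $h_{crit,k}>n^{-2/5}$ for all large $n$.*

*Proof.* Put $b=n^{-2/5}$ and $Y_n=\int|\hat f'_{n,b}|$. If $N(\hat f_{n,b})\le k$, then (2) gives

$$Y_n\le2k\|\hat f_{n,b}\|_\infty\le2k\big(\|f\|_\infty+\|K'\|_1\Delta_n/b\big),$$

and this bound is almost surely $O(1)$. By (1), it suffices to prove that $Y_n\to\infty$ almost surely.

Let $x$ be a continuity point of $f$ with $f(x)>0$. These points form a set of positive measure. The variable $\sqrt{nb^3}(\hat f'_{n,b}(x)-f_b'(x))$ is a sum of independent centered terms bounded by $O((nb)^{-1/2})$, and its variance tends to $f(x)\|K'\|_2^2$. It is therefore asymptotically normal and nondegenerate. As $nb^3\to0$, it follows that $|\hat f'_{n,b}(x)|\to\infty$ in probability, whatever the values of $f_b'(x)$. Fatou's lemma gives $\mathbb EY_n\to\infty$.

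Changing one observation changes $Y_n$ by at most $2\|K'\|_1/(nb)$. The bounded differences inequality (McDiarmid (1989)) gives

$$\mathbb P(Y_n\le\mathbb EY_n-1)\le\exp\big(-nb^2/(2\|K'\|_1^2)\big),$$

which is summable. ∎

*Equivalence of (a) and (b).* Fix a sample path on which $\Delta_n\to0$, and any subsequence. If $h_{crit,k}\to0$ along it, the distribution function of $\hat f_{crit}$ converges to $F$. Lemma 4 then gives $\|\hat f_{crit}-f\|_1\to0$ and $N(f)\le k$.

Conversely, let $\varphi$ and $\varphi_n$ be the characteristic functions of $F$ and $F_n$, and fix $t\ne0$ such that $\varphi(t)\ne0$. The characteristic function of $\hat f_{n,h}$ is $\varphi_n(t)e^{-h^2t^2/2}$, so

$$\|\hat f_{n,h}-f\|_1\ge|\varphi(t)|\big(1-e^{-h^2t^2/2}\big)-|\varphi_n(t)-\varphi(t)|.\tag{8}$$

Since $\varphi_n(t)\to\varphi(t)$, convergence in $L_1$ forces $h_{crit,k}\to0$.

This proves the equivalence in (ii). The one in (i) follows from the characterization of convergence in probability by almost surely convergent subsequences. In both cases, (b) implies $N(f)\le k$.

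*Equivalence of (b) and (c).* Assume (c) and fix $h>0$. Propositions 1 and 2 show that $N(\hat f_{n,h})\le k$ with probability tending to $1$ under $(\mathcal T1)$, and almost surely for all large $n$ under $(\mathcal T2)$. By (1), applied with $h=1,1/2,1/3,\dots$, we obtain (b).

Conversely, assume (b), so that $N(f)\le k$. By (1) and Proposition 3(i), $(\mathcal T1)$ holds. If the convergence is almost sure, Proposition 3(ii) then gives $(\mathcal T2)$.

*Uniform convergence.* Suppose that $f$ is continuous and that (b) and (c) hold. Then $f$ tends to $0$ at infinity, so it is bounded and uniformly continuous, and $\|f_h-f\|_\infty\to0$ as $h\to0$. By (2) and Lemma 5, almost surely for large $n$,

$$\|\hat f_{crit}-f\|_\infty\le\|f_{h_{crit,k}}-f\|_\infty+\|K'\|_1n^{2/5}\Delta_n.$$

This tends to $0$ in the same sense as $h_{crit,k}$. Conversely, uniform convergence makes $f$ continuous, and it implies $L_1$ convergence by Scheffé's lemma. For convergence in probability, both facts are obtained along subsequences. ∎

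### A.6. Proof of Theorem 2

*Upper bound in (i).* We keep the notation of A.1. Let $T$ be the support of $F$ and $I$ its convex hull, which contains all the modes of $\hat f_{n,h}$. For $x\in I$, put $d=\mathrm{dist}(x,T)$ and $D=\mathrm{dist}(x,\Sigma)$.

If $x\notin T$, then $D=d$, because $\Sigma\subset T$ and the boundary of $T$ lies in $\Sigma$. If $x\in T$ and $D>0$, then $f$ is almost everywhere a positive constant on $]x-D,x+D[$, so $D\le\ell/2$. In all cases,

$$D^2\le d^2+\ell^2/4.$$

Let $\varepsilon>0$ and $h\le1$. Since $\Sigma$ is compact and is the support of $\nu$, we have $\inf_{s\in\Sigma}\nu(]s-\varepsilon,s+\varepsilon[)>0$. By (3), there is $c_\varepsilon>0$ such that, for $x\in I$,

$$\Lambda_h(x)\ge c_\varepsilon e^{-(D+\varepsilon)^2/2h^2}\ge c_\varepsilon e^{-(d^2+\ell^2/4+\varepsilon')/2h^2},\qquad\varepsilon'=2\varepsilon|I|+\varepsilon^2.$$

Neither $F$ nor $F_n$ charges $]x-d,x+d[$. In (2), we may therefore replace $\psi_{x,h}$ by its product with the indicator of $\{|y-x|\ge d\}$. The total variation of this product is at most

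$$2\int_{|y-x|\ge d}|\psi'_{x,h}(y)|\,dy\le Ch^{-5}\int_{|u|\ge d}(1+|u|)^{2m+1}e^{-u^2/2h^2}du\le C'h^{-5}e^{-d^2/2h^2},$$

where $C$ and $C'$ do not depend on $x\in I$ or on $h\le1$. By (4),

$$L\hat f'_{n,h}(x)\ge e^{-d^2/2h^2}\Big(c_\varepsilon e^{-(\ell^2/4+\varepsilon')/2h^2}-C'h^{-5}\Delta_n\Big),\qquad x\in I.$$

Take $h=c/\sqrt{\log n}$ with $c>\ell/2$, and choose $\varepsilon$ so small that $\theta=(\ell^2/4+\varepsilon')/(2c^2)<1/2$. The bracket is $c_\varepsilon n^{-\theta}-O(n^{-1/2}(\log n)^3)$ almost surely, so it is eventually positive. By (5) and (1), $\limsup\sqrt{\log n}\,h_{crit,k}\le\ell/2$ almost surely.

*Lower bound in (i).* Let $\ell>0$, $0<c<\ell/2$ and $h=c/\sqrt{\log n}$. There are $c'>c$, $\beta>0$ and an interval $J$ of positive length such that $f=\beta$ almost everywhere within distance $c'$ of $J$. Fix $x_1<\dots<x_{2M}$ in $J$. As $K_h'$ is odd,

$$|f_h'(x_i)|\le\sup_{|u|\ge c'}|K_h'(u)|=O\big(h^{-3}n^{-c'^2/(2c^2)}\big)=o\big((nh^3)^{-1/2}\big).$$

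The vector $\sqrt{nh^3}\,(\hat f'_{n,h}(x_i))_{i\le2M}$ thus has a mean tending to $0$. It is a sum of independent terms bounded by $O((nh)^{-1/2})$, and its covariance matrix tends to $\beta\|K'\|_2^2$ times the identity. By the central limit theorem, the signs of its coordinates are asymptotically independent and symmetric. Each pair $(x_{2i-1},x_{2i})$ with signs $(+,-)$ encloses a mode. Hence

$$\limsup_n\mathbb P(h_{crit,k}\le h)\le\mathbb P\big(\mathrm{Bin}(M,1/4)\le k\big),$$

which tends to $0$ as $M\to\infty$. This proves convergence in probability. Almost sure convergence along a subsequence then shows that the upper limit equals $\ell/2$.

*Proof of (ii).* The function $F_n-F$ vanishes outside $I$, so

$$\|\hat f_{n,h}-f_h\|_1=\|(F_n-F)*K_h'\|_1\le|I|\,\|K'\|_1\Delta_n/h.$$

By Lemma 5, at $h=h_{crit,k}$ this is almost surely $o(1/\sqrt{\log n})$. Next, $\|f(\cdot-u)-f\|_1\le V|u|$ gives $\|f_h-f\|_1\le Vh\sqrt{2/\pi}$. Together with (i), this proves the upper bound.

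Suppose now that $f$ has finitely many steps, with jumps $v_j$ at distinct points $s_j$. Then

$$f_h(x)-f(x)=\sum_jv_j\big(\mathbb P(hZ\le x-s_j)-\mathbf 1_{\{x\ge s_j\}}\big).$$

The $j$th term has $L_1$ norm $|v_j|h\sqrt{2/\pi}$, and its norm outside any fixed neighborhood of $s_j$ is $o(h)$. So $\|f_h-f\|_1\sim Vh\sqrt{2/\pi}$ as $h\to0$, and (i) gives the limit.

*Proof of (iii).* By symmetry, assume $S>0$. Choose $x_*$ as in A.4 and such that $R(x_*)\ge1$, and let $\delta=\varepsilon/4$. We use an argument in the style of Borel's growth lemma.

Let $x_j$ maximize $x+R(x)^{-\delta}$ over $[x_*,j]$. Then $x_j\ge j-1$. For $0\le y\le x_j-x_*$, the mean value theorem gives

$$\delta R(x_j)^{-1-\delta}\big(R(x_j)-R(x_j-y)\big)\le R(x_j-y)^{-\delta}-R(x_j)^{-\delta}\le y.$$

With $h_j=\delta R(x_j)^{-1-\delta}$, this reads $R(x_j)-R(x_j-y)\le y/h_j$. For large $j$, the same inequality holds when $y>x_j-x_*$, since then $y/h_j\ge R(x_j)$. With $a_j=1/(8h_j^2)$, we obtain

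$$G_{a_j}(x_j)\le\max_{y\ge0}\Big(\frac y{h_j}-\frac{y^2}{8h_j^2}\Big)=2.$$

Lemma 3 now provides sample sizes $n_j$ with $\log n_j=R(x_j)+O(1)$, at which $\mathbb P(h_{crit,k}>h_j)\ge c_2e^{-2r}/2$. We have $h_j\sim\delta(\log n_j)^{-1-\delta}$ and $\varphi_n(t)-\varphi(t)=O_P(n^{-1/2})$. By (8), at these sample sizes the $L_1$ error exceeds a positive multiple of $(\log n_j)^{-2-2\delta}$ with probability bounded away from $0$. Since $2\delta<\varepsilon$, the result follows. ∎

### A.7. Proof of Corollary 1

We use Theorem 1 and Lemma 1, and again treat the right tail with $S>0$.

(i) For a finite Gaussian mixture, there is $c>0$ such that each component satisfies $S(x)\le e^{-cx}S(x-1)$ for large $x$. The mixture then satisfies it too, so $G_a(x)\ge cx-a$. If $R(x)/x^2\to\infty$, then $G_a(x)\ge R(x)-R(0)-ax^2\ge x^2$ for large $x$. In both cases, $e^{-G_a}$ is integrable for every $a$.

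(ii) Under $(\mathcal T1)$, Lemma 2(i) gives $R(x)/x\ge R_1(x)/x\to\infty$, and the same holds for the left tail. All exponential moments of $|X|$ are then finite.

(iii) Here $R'(u)\sim(\log x)^\gamma$ uniformly for $u\in[x/2,x]$. For large $x$, the values $y>x/2$ play no role in $G_a(x)$, because $R(x)<ax^2/4$. Maximizing $R(x)-R(x-y)-ay^2$ over $y\le x/2$ gives

$$G_a(x)\sim\frac{(\log x)^{2\gamma}}{4a}.$$

This tends to infinity if and only if $\gamma>0$. The function $e^{-G_a}$ is integrable for every $a>0$ if and only if $\gamma>1/2$. ∎
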